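# THE BEST PHASE TRANSITION OF $\ell_{2,1}$-MINIMIZATION FOR RANDOM-SIGN SIGNALS WITH FINITELY MANY MEASUREMENT VECTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hu, Lin, Hsieh and Lu computed a phase transition curve for joint-sparse recovery by $\ell_{2,1}$-minimization with a Gaussian sensing matrix. We determine how far this curve can be lowered by choosing another matrix. As in their experiments, the signal is an $N\times L$ matrix with $K$ randomly placed nonzero rows of independent signs, and there is no noise.

For $CL^7\le K\le N/2$, with $C$ an absolute constant, we prove that the best matrix needs
$$2K-K^2/N+\Theta\big(\min\{K/\sqrt L,\ N/L\}\big)$$
rows. When $K/N$ is also bounded below and $L\to\infty$, the last term is $(1+o(1))(N-K)^2/(2NL)$, and no matrix improves on the Gaussian curve by more than $o(N/L)$ rows. When $N>K\sqrt L$, a matrix with correlated columns attains $(2+O(L^{-1/2}))K$ rows, however large $N$ is.

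## 1. INTRODUCTION

In compressive sensing with multiple measurement vectors (MMVs), one matrix $A\in\mathbb R^{M\times N}$ is applied to $L$ signals that share a support of size $K$. With the signals collected in $X_0\in\mathbb R^{N\times L}$, the standard decoder is
$$\text{(ML1)}\qquad \min\|X\|_{2,1}\quad\text{s.t.}\quad AX=AX_0,$$
where $\|X\|_{2,1}$ is the sum of the Euclidean norms of the rows.

For Gaussian $A$, Hu, Lin, Hsieh and Lu [1] place the phase transition of (ML1) at $M=N\psi(K/N)/L$, where
$$\psi(\rho)=\min_{\tau\ge0}\big\{\rho(L+\tau^2)+(1-\rho)\,\mathbb E(\chi_L-\tau)_+^2\big\}\tag{1}$$
and $\chi_L$ is the norm of a standard normal vector in $\mathbb R^L$. As $L\to\infty$, this value tends to
$$M_\infty:=2K-K^2/N .$$
For finite $L$ it is larger, and its ratio to $K$ is unbounded as $N/K$ grows. We ask how much of the excess over $M_\infty$ is caused by the Gaussian matrix, and how much is unavoidable for (ML1).

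### 1.1. Related Work

The analysis in [1] uses the kinematic formula of [2]. The curve (1) and its limit also arise from block soft thresholding [3], and Dey and Donoho [4] match them in extensive MMV experiments. Gaussian comparison theorems for matrix variables appeared recently [5, 6]. The one in [5] treats the multivariate group LASSO asymptotically with $L$ fixed. All of these works concern Gaussian measurements.

For $L=1$, the Gaussian transition extends to a class of structured matrices [7]. Eldar and Rauhut [8] give sufficient conditions under which a given matrix recovers random joint-sparse signals. These results do not bound the performance of the best matrix from below.

Our proofs borrow several ideas. Barvinok, Lee and Novik [9] replace points by clusters on a curve to obtain symmetric polytopes with arbitrarily many vertices and many faces. We use clusters on a torus. Their smoothness is suggested by Kashin's widths of Sobolev classes [10], and our certificates match values and derivatives as in [11]. The lower bound starts from a leave-one-out convexity argument of the kind Mourtada [12] uses for least squares.

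### 1.2. Our Contributions

Our subject is the dependence on $L$. For the random-sign signals of [1] and $CL^7\le K\le N/2$, we prove the following.

1. Every matrix needs at least $c\min\{K/\sqrt L,N/L\}$ rows beyond $M_\infty$.
2. This order is attained, by an i.i.d. Gaussian matrix if $N\le K\sqrt L$ and by a correlated one otherwise.
3. If $K/N$ is bounded below and $L\to\infty$, the curve of [1] is optimal among all matrices, including the constant in its $1/L$ term.

## 2. PROBLEM DEFINITION

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The columns of $A$ are $a_j$, and $A_S$ consists of those with $j\in S$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout,
$$\rho=K/N\le 1/2,\qquad \Delta=\min\{K/\sqrt L,\ N/L\}.$$

### 2.2. The Best Phase Transition

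We use the signal model of [1, Section 6]. The support of $X_0$ is a uniformly random set of $K$ rows, and the entries in those rows are independent uniform signs. We say that (ML1) *succeeds* if $X_0$ is its unique solution.

**Definition 2.1.** $M^*=M^*(N,K,L)$ is the least $M$ for which some $A\in\mathbb R^{M\times N}$ makes (ML1) succeed with probability at least $1/2$.

By averaging, allowing random matrices independent of $X_0$ does not change $M^*$.

## 3. PRELIMINARY–CONIC GEOMETRY

Let $\mathrm{null}(A,L)=\{W\in\mathbb R^{N\times L}:AW=0\}$, and let $\mathcal D$ be the descent cone of $\|\cdot\|_{2,1}$ at $X_0$. Problem (ML1) succeeds if and only if $\mathcal D\cap\mathrm{null}(A,L)=\{0\}$ [1, Theorem 4.1].

The subdifferential $\partial\|X_0\|_{2,1}$ consists of the matrices that equal $X_0/\sqrt L$ on the support and have rows of norm at most one elsewhere. It lies in the polar cone $\mathcal D^\circ$. If (ML1) succeeds, it contains a matrix of the form $A^TV$.

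We use Gaussian concentration, the Efron–Stein inequality, and Bonami's inequality $\|f\|_{L^4}\le3^{d/2}\|f\|_{L^2}$ for polynomials of degree $d$ in independent signs [13]. We also use the Chevet–Gordon inequality [14]. It states that if $G$ consists of $L$ independent copies of a centered Gaussian process $g$ with unit variance, then $\mathbb E\sup\|G\|\le\sqrt L+\mathbb E\sup|g|$.

For $L>1$, the subspace $\mathrm{null}(A,L)$ is not uniformly oriented in $\mathbb R^{N\times L}$, so the kinematic formula does not apply to it. We therefore do not use [1, Theorem 4.2]. Instead we prove a version of Gordon's escape theorem [15] whose error does not depend on the ambient dimension. The proof combines golfing [16] with Gaussian conditioning [17].

**Lemma 3.1.** (Escape for a common matrix) *Let $\mathcal C\subset\mathbb R^{n\times L}$ be a cone and put $\phi(H)=\min_{Z\in\mathcal C^\circ}\|H-Z\|$. Let $H\in\mathbb R^{n\times L}$ and $\Phi\in\mathbb R^{M\times n}$ be standard normal, with $M\ge2$. If $\mathbb E\phi(H)\le(1-\gamma)\sqrt M$ for some $\gamma\in(0,1)$, then*
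$$\mathbb P\{\mathcal C\cap\mathrm{null}(\Phi,L)\ne\{0\}\}\le CL^2\gamma^{-4}M^{-1}\log^2M.\tag{2}$$

*Proof.* Let $T=\lceil4\gamma^{-1}\log M\rceil$ and $k=TL$. We may assume that $n>M$ and that the right side of (2) is less than one. Then $k\le\sqrt M$.

Reveal $\Phi$ in $k$ steps. At step $j$, choose a unit vector $q_j\perp q_1,\dots,q_{j-1}$, which may depend on the past. Reveal $\Phi q_j$, and write its component orthogonal to $p_1,\dots,p_{j-1}$ as $s_jp_j$ with $s_j\ge0$ and $\|p_j\|=1$. Then reveal $\Phi^Tp_j$.

The unrevealed block of $\Phi$ stays standard normal. Hence $s_j\sim\chi_{M-j+1}$, and $\Phi^Tp_j-s_jq_j$ is standard normal on $\{q_1,\dots,q_j\}^\perp$. Complete it with independent randomness to a standard normal vector in $\mathbb R^n$. In matrix form,
$$\Phi^TP=Q(\sqrt M I+E)+\Xi,\tag{3}$$
where $\Xi\in\mathbb R^{n\times k}$ is standard normal, $E$ is upper triangular, and $\mathbb E\|E\|_F^2\le Ck^2$.

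For fixed $F\in\mathbb R^{k\times L}$ with $\|F\|\le1$, the variable $\phi(\Xi F)$ is 1-Lipschitz in $\Xi$. By Jensen's inequality its mean is at most $\mathbb E\phi(H)$. Take a $\gamma/8$-net of these $F$ of size at most $(17/\gamma)^{kL}$. Gaussian concentration, sublinearity of $\phi$ and Markov's inequality give
$$\sup_{\|F\|\le1}\phi(\Xi F)\le\frac{1-7\gamma/8}{1-\gamma/8}\sqrt M,\qquad\|E\|\le\frac\gamma8\sqrt M,\tag{4}$$
except with probability $Ck^2/(\gamma^2M)$.

We now specify the $q_j$. Take $H$ independent of $\Phi$, and choose $R_0$ with $H-R_0\in\mathcal C^\circ$ and $\|R_0\|=\phi(H)$. This norm is at most $2\sqrt M$ except with probability $e^{-M/2}$.

Given $R_t$, choose the next $L$ vectors $q_j$ so that the span of those chosen contains the columns of $R_t$. Write $R_t=Q(\sqrt MI+E)F_t$. By triangularity, $F_t$ and $\Xi F_t$ involve only steps already made. Choose $R_{t+1}$ with $-\Xi F_t-R_{t+1}\in\mathcal C^\circ$ and $\|R_{t+1}\|=\phi(-\Xi F_t)$.

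On the events above, $\|R_{t+1}\|\le(1-\gamma/2)\|R_t\|$, and so $\|R_T\|_F<1$. By (3), every nonzero $W\in\mathcal C\cap\mathrm{null}(\Phi,L)$ then satisfies
$$\langle H,W\rangle\le\langle R_0,W\rangle\le\dots\le\langle R_T,W\rangle<\|W\|_F .$$
But given $\Phi$ and one such $W$, the event $\langle H,W\rangle\ge\|W\|_F$ has probability more than $1/7$. This proves (2). $\square$

## 4. MAIN RESULTS

Both theorems concern the signal model of Section 2.2.

**Theorem 4.1.** (Optimal excess for finite $L$) *There are absolute constants $c,C>0$ such that, whenever $CL^7\le K\le N/2$,*
$$M_\infty+c\Delta\le M^*\le M_\infty+C\Delta .$$

In this range, $M^*=(2+\Theta(L^{-1/2}))K$ once $N$ exceeds a large constant times $K\sqrt L$. So for small $\varepsilon$ and large $K$, on the order of $\varepsilon^{-2}$ measurement vectors are necessary and sufficient for $(2+\varepsilon)K$ rows to work in every dimension $N$.

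**Theorem 4.2.** (Optimality of the Gaussian curve) *Fix $\rho_0\in(0,1/2]$. As $L\to\infty$, uniformly over $K\ge L^7$ and $\rho_0\le\rho\le1/2$,*
$$M^*=M_\infty+\frac{(N-K)^2}{2NL}+o\Big(\frac NL\Big)=\frac{N\psi(\rho)}L+o\Big(\frac NL\Big).$$

The upper bounds are proved in Section 5 and the lower bounds in Section 6.

## 5. CALCULATING THE STATISTICAL DIMENSION

We take $A=\Phi\Psi$, where $\Phi$ is standard normal and $\Psi\in\mathbb R^{N\times N}$ is invertible and independent of $\Phi$. The statistical dimension of $\Psi\mathcal D$ is the expected squared distance from a Gaussian matrix to the polar cone. For a common sensing matrix, we need the residual to be spread evenly over its $L$ columns.

**Lemma 5.1.** *Let $H\in\mathbb R^{N\times L}$ be standard normal given $(\Psi,X_0)$. Suppose that random matrices $R,\Gamma$ and numbers $\tau,m\ge0$ satisfy*
$$\Psi^T(H-R)\in\tau\,\partial\|X_0\|_{2,1},\qquad R^TR\preceq\Gamma,\qquad\mathbb E\|\Gamma-mI\|_F^2\le CKL^{5/2}.$$
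*If $K\ge2$, $0<\gamma\le1/L$ and $\max\{K,m+\gamma K\}\le M\le CK$, then (ML1) fails with probability at most $C'L^2\gamma^{-4}K^{-1}\log^2K$.*

*Proof.* For $\mathcal C=\Psi\mathcal D$ we have $\phi(H)^2\le\|R\|^2\le m+\|\Gamma-mI\|_F$. By Markov's inequality, outside a set of $(\Psi,X_0)$ of probability $CL^{5/2}/(\gamma^2K)$, the conditional mean of the right side is at most $m+\gamma K/2\le(1-c\gamma)M$. Apply Lemma 3.1. $\square$

### 5.1. Independent Columns: $N\le K\sqrt L$

Watson's inequality $\Gamma(x+1)/\Gamma(x+\frac12)\ge\sqrt{x+1/4}$ for $x\ge0$ [18] gives $(\mathbb E\chi_L)^2\ge L-\frac12$. Drop the positive part in (1) and take $\tau=(1-\rho)\mathbb E\chi_L$. This yields
$$m:=\frac{N\psi(\rho)}L\le N-\frac{N(1-\rho)^2(\mathbb E\chi_L)^2}{L}\le M_\infty+\frac{(N-K)^2}{2NL}.\tag{5}$$
In particular $m\le3K$, so the minimizing $\tau$ in (1) has $\tau^2\le3L$.

Let $\Psi=I$, and let $H-R$ be the Frobenius projection of $H$ onto $\tau\,\partial\|X_0\|_{2,1}$. Given the support, the rows of $R$ are independent, and their laws are invariant under signed permutations of the coordinates. Hence $\Gamma=R^TR$ has mean $mI$, and $\mathbb E\|\Gamma-mI\|_F^2\le CNL^2$.

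Lemma 5.1 with $\gamma=1/L$ proves the upper bound of Theorem 4.1 in this range. With $\gamma=L^{-9/8}$ it proves, under the hypotheses of Theorem 4.2,
$$M^*\le N\psi(\rho)/L+o(N/L).\tag{6}$$

### 5.2. Correlated Columns: $N>K\sqrt L$

On the torus $\mathbb T=\mathbb R^{11}/\mathbb Z^{11}$, define
$$\kappa(x)=\tfrac34+c_*\sum_{w\in\mathbb Z^{11}\setminus\{0\}}|w|^{-16}\cos(2\pi w\cdot x),$$
with $c_*$ chosen so that $\kappa(0)=1$. Then $\frac12\le\kappa\le1$ and $1-\kappa(x)\ge c|x|^2$, where $|x|$ is the distance to $0$. The reproducing kernel Hilbert space $\mathcal H$ of $\kappa$ is the Sobolev space $H^8(\mathbb T)$ with an equivalent norm.

Let $G:\mathbb T\to\mathbb R^L$ have independent centered Gaussian coordinates with covariance $\kappa(x-x')$. Given points $x_1,\dots,x_n$ and unit vectors $u_1,\dots,u_n$, call $R\in\mathcal H^L$ a *correction* if
$$\|G(x)-R(x)\|\le\sqrt L\ \text{ for all }x,\qquad G(x_i)-R(x_i)=\sqrt L\,u_i\ \text{ for all } i.$$
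The corrections form a closed convex set.

**Lemma 5.2.** (Cost of one cluster) *Let the $x_i$ be independent and uniform, and let $(x_i,u_i)_{i\le n}$ be independent of $G$. Almost surely a correction exists, and the one of least norm satisfies*
$$\mathbb E\|R\|_{\mathcal H}^4\le CL^2(n+1)^4.$$
*For $n\in\{0,1\}$ it also satisfies $\mathbb E\|R\|_{\mathcal H}^2\le2Ln+C$.*

*Proof.* **The general bound.** Let $G_j$ be the Fourier sum of $G$ over $|w|\le2^j$. Then $\|G_j\|_{\mathcal H}^2$ is chi-square with at most $CL2^{11j}$ degrees of freedom.

Each coordinate of $G_{j+1}-G_j$, and each of its derivatives of order at most two, has variance at most $C2^{-j}$. By Bernstein's inequality for trigonometric polynomials, its supremum is at most twice its maximum over a grid of $C2^{11j}$ points. Summing over the dyadic blocks gives, for every $p\ge2$,
$$\big(\mathbb E\|G-G_j\|_{C^2}^p\big)^{1/p}\le C_p\sqrt L\,2^{-j/4}.$$
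Here $\|e\|_{C^2}$ is the supremum of $\|e\|$, $\|De\|$ and $\|D^2e\|$.

Let $j_*$ be the first $j$ with $\|G-G_j\|_{C^2}\le\sqrt L/2$. Since $\mathbb P(j_*\ge j)\le C_p'2^{-pj/4}$ for every $p$, Cauchy–Schwarz gives $\mathbb E\|G_{j_*}\|_{\mathcal H}^4\le CL^2$.

Put $e=G-G_{j_*}$. Let $r$ be the smaller of $1/4$ and half the least distance between the $x_i$. Fix a smooth $b$ with $b(0)=1$ and $0\le b(v)\le(1-|v|^2)_+$, and set
$$F(x)=e(x)+\sum_i b\Big(\frac{x-x_i}r\Big)\big[\sqrt L\,u_i-e(x_i)-De(x_i)(x-x_i)\big].$$
Then $F(x_i)=\sqrt Lu_i$. Within distance $r$ of $x_i$, Taylor's theorem and $|x-x_i|^2\le1-b$ give
$$\|F\|\le b\sqrt L+(1-b)\sqrt L/2+|x-x_i|^2\sqrt L/4\le\sqrt L.$$
Elsewhere $F=e$. Thus $G-F=G_{j_*}-(F-e)$ is a correction.

The bumps have disjoint supports, so $\|F-e\|_{\mathcal H}^2\le CLn\,r^{11-16}$. In dimension 11 we have $\mathbb Er^{-10}\le C(1+n^2)$. The first claim follows.

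**The cases $n\le1$.** By translation, take $x_1=0$. Let $u=u_1$ if $n=1$, and $u=G(0)/\|G(0)\|$ if $n=0$. The field $\tilde G=G-\kappa\,G(0)$ is independent of $(G(0),u)$, and its coordinates have variance $1-\kappa^2$. Define
$$Z=\Big(\sup_{x\ne0}\frac{\|\tilde G(x)\|}{\sqrt{1-\kappa(x)^2}}-\sqrt L\Big)_+ .$$
Each coordinate of $\tilde G/\sqrt{1-\kappa^2}$ is bounded by $C$ times the $C^1$ norm of that coordinate of $\tilde G$. The Chevet–Gordon inequality and concentration therefore give $\mathbb EZ^4\le C$.

Let $g=\langle u,\tilde G\rangle$ and $\ell(x)=\sum_a\partial_ag(0)\sin(2\pi x_a)/(2\pi)$. With $Z'=C\|g\|_{C^2}$ we have
$$|g-\ell|\le Z'(1-\kappa),\qquad\|\ell\|_{\mathcal H}\le Z',\qquad\mathbb EZ'^4\le C.$$
Consider
$$R'=\kappa\,(G(0)-\sqrt Lu)+\big(\ell+(12Z+Z')(1-\kappa)\big)u .$$
The second summand vanishes at $0$, so it is orthogonal to the first in $\mathcal H^L$. Hence
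$$\mathbb E\|R'\|_{\mathcal H}^2\le\mathbb E\|G(0)-\sqrt Lu\|^2+C\le2Ln+C.$$

The component of $G-R'$ along $u$ is $\kappa\sqrt L-\vartheta(1-\kappa)$, where $12Z\le\vartheta(x)\le12Z+2Z'$. The orthogonal component has norm at most $(\sqrt L+Z)\sqrt{1-\kappa^2}$. If $12Z+2Z'\le\sqrt L$, then
$$\begin{aligned}\|G-R'\|^2-L&\le(1-\kappa)\big[-2\kappa\sqrt L\vartheta+(1-\kappa)\vartheta^2+(1+\kappa)(2\sqrt LZ+Z^2)\big]\\&\le(1-\kappa)\sqrt L\,(-\vartheta/2+6Z)\le0,\end{aligned}$$
so $R'$ is a correction. The opposite event has probability at most $C/L^2$. By the first claim and Cauchy–Schwarz, it contributes at most $C$ to $\mathbb E\|R\|_{\mathcal H}^2$. $\square$

**The matrix.** Take $N_0=\lceil K\sqrt L\rceil$ orthogonal copies of $\mathcal H$, called clusters. Independently for each $j\le N$, choose a uniform cluster $h(j)$ and a uniform point $x_j\in\mathbb T$. The $j$th column of $\Psi$ is $\kappa(\cdot-x_j)$, placed in cluster $h(j)$. These vectors are almost surely linearly independent, and we identify their span isometrically with $\mathbb R^N$.

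Give each cluster $h$ an independent field $G_h$. Define $H$ by letting the $j$th row of $\Psi^TH$ be $G_{h(j)}(x_j)$. Then $H$ is standard normal.

Suppose that cluster $h$ receives $n_h$ support indices. Let $R_h$ be the least correction for their points and their rows of $X_0/\sqrt L$, and let $\Gamma_h$ be the Gram matrix of its $L$ coordinates. Project $(R_h)_h$ onto the span of the columns of $\Psi$, and call the result $R$. Projection preserves the values at the $x_j$. So the first two conditions of Lemma 5.1 hold with $\tau=\sqrt L$ and $\Gamma=\sum_h\Gamma_h$.

Given the loads $n_h$, the $\Gamma_h$ are independent. By symmetry under signed permutations, their means are $\mu(n_h)I/L$. Lemma 5.2 gives
$$\mu(0)\le C,\qquad\mu(1)\le2L+C,\qquad\mu(n)\le CL(n+1)^2.$$
Since $\mathbb E\,n_h(n_h-1)\le1/L$, we have $\mathbb E\Gamma=mI$ with
$$m\le(2LK+CN_0)/L\le2K+CK/\sqrt L\le M_\infty+C\Delta .$$
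The last step uses $K^2/N\le K/\sqrt L$.

The conditional variances of the $\Gamma_h$ sum to at most $CL^2N_0$ in expectation. Efron–Stein, applied to the $K$ cluster choices, gives $\mathrm{Var}\sum_h\mu(n_h)\le CKL^2$. So the third condition holds as well. Lemma 5.1 with $\gamma=1/L$ completes the upper bound of Theorem 4.1.

## 6. VERIFICATION OF THE LOWER BOUNDS

We show that when $M$ is close to $M_\infty$, a dual certificate must be close to the least-squares certificate. The squared row norms of the latter fluctuate around one by about $L^{-1/2}$. The same bound on $M$ forces the columns of $A$ to be weakly correlated, and then these fluctuations cannot be removed cheaply.

Throughout this section, $A$ is a fixed matrix that succeeds with probability at least $1/2$, and
$$M\le M_\infty+\varepsilon K,\qquad\eta:=K^{-1/4}\le\varepsilon\le\theta^8,\tag{7}$$
where $\theta$ is at most a small absolute constant. Only the null space of $A$ matters, so we may assume $AA^T=I$. Then, for any vectors $w_j$,
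$$\Big\|\sum_ja_jw_j^T\Big\|_F^2\le\sum_j\|w_j\|^2.\tag{8}$$

### 6.1. Comparison with Least Squares

Let $\xi_j$ be independent Bernoulli$(\rho)$ variables and $S=\{j:\xi_j=1\}$. Let $\sigma_{il}$ be independent signs, and let $U\in\mathbb R^{S\times L}$ have entries $\sigma_{il}/\sqrt L$. We write $\mathbb E_\sigma$ for expectation given $S$. Choose $V$ to minimize
$$p=\|A_S^TV-U\|_F^2\quad\text{subject to}\quad\|V^Ta_j\|\le1\ \text{ for all } j.$$

Adding, deleting or changing one row of the signal changes $p$ by at most 4. Efron–Stein therefore gives $\mathrm{Var}\,p\le16K$. We can turn $S$ into a uniform $K$-set by $\big||S|-K\big|$ insertions or deletions, and success on that set makes its value of $p$ zero. Hence $\mathbb P(p\le8\sqrt K)\ge1/4$, and so $\mathbb Ep\le16\sqrt K$.

Set $z=\eta\rho$ and
$$Q=(zI+A_S^TA_S)^{-1},\qquad B=A_SQ,\qquad\Pi=(I+z^{-1}A_SA_S^T)^{-1}.$$
Let $\Pi_j$ be $\Pi$ with $j$ removed from $S$, and let $\Pi_{jk}$ be $\Pi$ with both $j$ and $k$ removed. Put $\lambda_j=z+a_j^T\Pi_ja_j$. This is independent of $\xi_j$, and $\|\Pi_ja_j\|^2\le\lambda_j$. For $j\in S$, the Schur complement and Sherman–Morrison formulas give
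$$Q_{jj}=1/\lambda_j,\qquad b_j=z^{-1}\Pi a_j=\Pi_ja_j/\lambda_j,\tag{9}$$
where $b_j$ is the $j$th column of $B$.

The regularized least-squares certificate is $BU$. Define
$$R=V-BU,\qquad f_j=B^Ta_j,\qquad y_j=U^Tf_j,\qquad r_j=R^Ta_j,$$
$$\beta=\mathbb E\sum_j\big(1-\|V^Ta_j\|^2\big)+\mathbb E\|\Pi^{-1/2}R\|_F^2 .$$
Since $\|y_j+r_j\|\le1$ and $\mathbb E_\sigma\|y_j\|^2=\|f_j\|^2$, we have
$$\|f_j\|\le1+(\mathbb E_\sigma\|r_j\|^2)^{1/2},\qquad\mathbb E\sum_j\|r_j\|^2\le\beta.\tag{10}$$

**Lemma 6.1.** *We have $\mathbb E\operatorname{tr}Q\le(1+16\eta)N$ and*
$$\rho\beta+\sum_j\mathbb E\frac{(\lambda_j-\rho)^2}{\lambda_j}\le\Big(\frac\varepsilon{1-\rho}+C\eta\Big)K.\tag{11}$$

*Proof.* Completing the square gives
$$\|V\|_F^2+p/z=\operatorname{tr}(U^TQU)+\|\Pi^{-1/2}R\|_F^2.$$
Take expectations and use $\mathbb E_\sigma UU^T=I$ to get
$$\rho\sum_j\mathbb E\lambda_j^{-1}=\mathbb E\operatorname{tr}Q\le(1+16\eta)N-\beta.$$
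Next, $M-|S|+z\operatorname{tr}Q=\operatorname{tr}\Pi\ge\sum_{j\notin S}(\lambda_j-z)$. Therefore
$$(1-\rho)\sum_j\mathbb E\lambda_j\le M-K+z(N+\mathbb E\operatorname{tr}Q).\tag{12}$$
Now use $M-K\le(1-\rho+\varepsilon)K$ and expand $(\lambda_j-\rho)^2/\lambda_j=\lambda_j-2\rho+\rho^2/\lambda_j$. $\square$

By (9), (11), (12) and Cauchy–Schwarz,
$$\beta\le C\varepsilon N,\qquad\sum_j\mathbb E|\lambda_j-\rho|\le C\sqrt\varepsilon K,\qquad\mathbb E\sum_{i\in S:\,\lambda_i<\rho/2}\|b_i\|^2\le C\varepsilon N.\tag{13}$$
Also, $\mathbb E\sum_j\|f_j\|^2=\mathbb E\|B\|_F^2\le\mathbb E\operatorname{tr}Q\le CN$.

**Lemma 6.2.** (Test inequality) *Let $\omega_j=\omega_j(S,\sigma)$ satisfy $\omega_j\ge-\Lambda$ and $\mathbb E_\sigma\omega_j=0$. Then*
$$\mathbb E\sum_{j\notin S}\omega_j\|y_j\|^2\le\Lambda\beta+2\sqrt{\beta\mathcal E},\qquad\text{where }\ \mathcal E=\mathbb E\Big\|\Pi^{1/2}\sum_{j\notin S}\omega_ja_jy_j^T\Big\|_F^2 .$$

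*Proof.* We have
$$\|y_j\|^2=1-\big(1-\|V^Ta_j\|^2+\|r_j\|^2\big)-2\langle y_j,r_j\rangle .$$
Multiply by $\omega_j$, sum, and take expectations. The bracket is nonnegative, so it contributes at most $\Lambda\beta$. The last term contributes $-2\mathbb E\langle R,\sum_{j\notin S}\omega_ja_jy_j^T\rangle\le2\sqrt{\beta\mathcal E}$. $\square$

### 6.2. The Columns Are Weakly Correlated

Let $J=\{j:\|a_j\|^2\le6\rho\}$, so that $\lambda_j\le7\rho$ on $J$. For $j\ne k$, let $\pi_{jk}=a_j^T\Pi_{jk}a_k$.

**Lemma 6.3.** *The following hold.*

(a) $\sum_{j\notin J}\|a_j\|^2\le C\sqrt\varepsilon K$.

(b) $\sum_{j,k\in J}\langle a_j,a_k\rangle^4\le C\rho^2(\varepsilon+\rho)K$.

(c) $\sum_{j\ne k\in J}\mathbb E\pi_{jk}^4\le C\rho^2\sqrt\varepsilon K$.

(d) $\mathbb E\sum_{j\in J\setminus S}\|f_j\|_\infty^2\le C\varepsilon^{1/4}N$.

*Proof.* Put
$$\bar\Pi=\mathbb E\Pi,\qquad X_1=\sum_ja_ja_j^T\,\mathbb E\Pi_j,\qquad X_2=\sum_ja_ja_j^T\,\mathbb E[\rho\Pi_j/\lambda_j].$$
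Apply (9) to the identities $I=\Pi+z^{-1}A_SA_S^T\Pi$ and $\Pi=\sum_ja_ja_j^T\Pi$. This gives $X_2=I-\bar\Pi$ and $\bar\Pi=(1-\rho)X_1+zX_2$. With $\alpha=1+(1-\rho+z)^{-1}\le3$, it follows that
$$D:=I-\alpha\bar\Pi=\frac{1-\rho}{1-\rho+z}(X_2-X_1).$$
We have $\|D\|\le2$. By (8) and (11),
$$\|D\|_F^2\le\sum_j\mathbb E\big[(\rho/\lambda_j-1)^2\lambda_j\big]\le C\varepsilon K.$$

(a) Since $\Pi\preceq\Pi_j$,
$$\|a_j\|^2\le3\rho+3\mathbb E|\lambda_j-\rho|+|a_j^TDa_j|.$$
Outside $J$, the first term is at most $\|a_j\|^2/2$. Sum over $j\notin J$, using (13) and $\sum_j|a_j^TDa_j|\le\sqrt M\|D\|_F$.

(b) For distinct $j,k\in J$,
$$d_{jk}:=\lambda_j|_{\xi_k=0}-\lambda_j|_{\xi_k=1}=\frac{\pi_{jk}^2}{z+a_k^T\Pi_{jk}a_k}\ge\frac{\pi_{jk}^2}{7\rho}.\tag{14}$$
Two applications of (9) show that $|a_j^T\Pi a_k|\le|\pi_{jk}|$. Thus $\mathbb Ed_{jk}\ge(a_j^T\bar\Pi a_k)^2/(7\rho)$.

Bessel's inequality for the orthogonal variables $\xi_k-\rho$ gives
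$$\rho(1-\rho)\sum_{k\in J\setminus\{j\}}(\mathbb Ed_{jk})^2\le\mathrm{Var}\,\lambda_j\le7\rho\,\mathbb E\frac{(\lambda_j-\rho)^2}{\lambda_j}.$$
Hence $\sum_{j\ne k\in J}(a_j^T\bar\Pi a_k)^4\le C\rho^2\varepsilon K$. Also $\sum_{j,k\in J}(a_j^TDa_k)^4\le(12\rho)^2\|D\|_F^2$. Since $I=\alpha\bar\Pi+D$, the off-diagonal terms in (b) total at most $C\rho^2\varepsilon K$. The diagonal terms total at most $N(6\rho)^4$.

(c) By (14), $\pi_{jk}^2$ is at most $7\rho$ times the sum of the values of $|\lambda_j-\rho|$ at $\xi_k=0$ and at $\xi_k=1$. The variable $\pi_{jk}$ does not depend on $\xi_j$ or $\xi_k$, so
$$\mathbb E\pi_{jk}^4\le C\rho\,\mathbb E\big[\pi_{jk}^2\,|\lambda_j-\rho|\,(1-\xi_j)(1-\xi_k+\xi_k/\rho)\big].$$
Fix $j\in J\setminus S$. The sum of $\pi_{jk}^2$ over $k\notin S$ is at most $\|\Pi a_j\|^2\le6\rho$. For $k\in S$, (9) gives $\pi_{jk}=\lambda_kf_{jk}$, where $f_{jk}$ is the $k$th entry of $f_j$. Therefore
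$$\sum_{j\ne k\in J}\mathbb E\pi_{jk}^4\le C\rho^2\sum_{j\in J}\mathbb E\big[|\lambda_j-\rho|(1+\|f_j\|^2)\big]\le C\rho^2(\sqrt\varepsilon K+\rho\beta),$$
by (10) and (13). This proves (c).

(d) Call $i\in S$ regular if $i\in J$ and $\lambda_i\ge\rho/2$. By (c),
$$\mathbb E\sum_{j\in J\setminus S}\ \sum_{i\text{ regular}}f_{ji}^4\le16\rho^{-3}\sum_{j\ne i\in J}\mathbb E\pi_{ji}^4\le C\sqrt\varepsilon N.$$
For the other $i\in S$, use $\sum_jf_{ji}^2=\|b_i\|^2\le1/\lambda_i$. By (13) and (a), the expected total is at most $C\varepsilon N+2|J^c|\le C\sqrt\varepsilon N$. Applying Cauchy–Schwarz to the regular part gives (d). $\square$

### 6.3. The Test Weights

Each singular value $s$ of $A_S$ gives a singular value $s/(z+s^2)$ of $B$. Obtain $B'$ from $B$ by deleting those with $s^2<\theta\rho$, so that $\|B'\|^2\le1/(\theta\rho)$. We use two choices of vectors $g_j\in\mathbb R^S$, both zero for $j\notin J$:

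- **(I)** $g_j=B'^Ta_j$, so that $\|g_j\|\le\gamma:=\sqrt{6/\theta}$.
- **(II)** $g_j$ is the projection of $B'^Ta_j$ onto the unit ball, so that $\|g_j\|\le\gamma:=1$.

For $t>0$, define
$$\zeta_j=\frac1{\sqrt L}\sum_{l=1}^L\sum_{i\ne i'}g_{ji}g_{ji'}\sigma_{il}\sigma_{i'l},\qquad\omega_j=\zeta_j+t(\zeta_j^2-\mathbb E_\sigma\zeta_j^2).$$
Since $\mathbb E_\sigma\zeta_j^2\le2\gamma^4$, Lemma 6.2 applies with $\Lambda=1/(4t)+2t\gamma^4$.

**Lemma 6.4.** *For either choice, $\mathbb E\sum_j\|f_j-g_j\|^2\le C\theta N$ and*
$$\mathbb E\sum_{j\notin S}\omega_j\|y_j\|^2\ge\frac{2(N-K)}{\sqrt L}\big(1-C\sqrt\theta-Ct\gamma^4\big).\tag{15}$$

*Proof.* Let $Q'$ be $Q$ with $z$ replaced by $3\theta\rho$. Inequality (12) holds for this parameter too, and $\operatorname{tr}Q'\le\operatorname{tr}Q$. By (9) and Jensen's inequality, $\mathbb E\operatorname{tr}Q'\ge(1-C\theta)N$.

The eigenvalues $(z+s^2)^{-1}$ of $Q$ with $s^2<\theta\rho$ sum to at most $2(\operatorname{tr}Q-\operatorname{tr}Q')$, which has mean at most $C\theta N$. For the remaining eigenvalues, $s^2/(z+s^2)\ge1-\eta/\theta$. Consequently
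$$\mathbb E\|B-B'\|_F^2\le C\theta N,\qquad\mathbb E\|B\|_F^2\ge(1-C\theta)N.$$
With Lemma 6.3(a), this proves the first claim for (I). By (10), it follows for (II).

For $j\in S$ we have $\|f_j\|\le1$, because $A_S^TB=I-zQ$. Hence $\mathbb E\sum_{j\notin S}\|f_j\|^2\ge N-K-C\theta N$. Two applications of Cauchy–Schwarz now give
$$\mathbb E\sum_{j\notin S}\langle g_j,f_j\rangle^2\ge(1-C\sqrt\theta)(N-K).$$

Expanding $\|y_j\|^2$ in the signs gives
$$\mathbb E_\sigma\zeta_j\|y_j\|^2=\frac2{\sqrt L}\Big(\langle g_j,f_j\rangle^2-\sum_ig_{ji}^2f_{ji}^2\Big).$$
By Lemma 6.3(d), the subtracted sums have expected total at most $C\varepsilon^{1/4}N/\theta\le C\theta N$ over $j\notin S$.

Finally, given $S$, the variance of $\|y_j\|^2$ is at most $2\|f_j\|^4/L$. By Bonami's inequality, the terms with the factor $t$ contribute at most $Ct\gamma^4N/\sqrt L$ in absolute value. $\square$

We will also use the following consequence of (8) and Bonami's inequality. If the $\nu_j$ are polynomials of degree at most four in $\sigma$ and the vectors $v_j$ depend only on $S$, then
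$$\mathbb E_\sigma\Big\|\sum_j\nu_ja_j(U^Tv_j)^T\Big\|_F^2\le C\sum_j\|v_j\|^2\,\mathbb E_\sigma\nu_j^2.\tag{16}$$

### 6.4. The Lower Bound in Theorem 4.1

Use choice (I). Fix $\theta$ and then $t$ as small absolute constants, so that the right side of (15) is at least $N/(2\sqrt L)$. Then $\gamma,\Lambda\le C$. We claim that
$$\mathcal E\le C(\varepsilon+\rho+1/L)N.\tag{17}$$

Drop the factor $\Pi^{1/2}$, and extend the sum defining $\mathcal E$ to all $j\in J$. By (16), the added indices $j\in S$ cost at most $CK=C\rho N$.

Write $\zeta_j^2-\mathbb E_\sigma\zeta_j^2=\zeta_j^{(2)}+\zeta_j^{(4)}$, separating the multilinear terms of degrees two and four. The coefficient of $\sigma_{il}\sigma_{i'l}$ in $\zeta_j^{(2)}$ is
$$\frac8L\,g_{ji}g_{ji'}\sum_{i''\ne i,i'}g_{ji''}^2 .$$
So $\mathbb E_\sigma(\zeta_j^{(2)})^2\le C/L$, and by (16) these terms cost at most $CN/L$. It remains to treat $\nu_j=\zeta_j+t\zeta_j^{(4)}$.

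Every monomial of $\zeta_j^{(4)}$ has the form $\sigma_{i_1l}\sigma_{i_2l}\sigma_{i_3l'}\sigma_{i_4l'}$. Its coefficient is $g_{ji_1}\cdots g_{ji_4}$ times a factor that is at most $24/L$ and does not depend on $j$. Put $c_{jk}=\langle a_j,a_k\rangle/(6\rho)$. For real numbers $x_j$, the bound on $\|B'\|$ gives
$$\mathbb E_\sigma\Big(\sum_{j\in J}x_j\nu_j\Big)^2\le C\sum_{q\in\{2,4\}}\Big\|\sum_{j\in J}x_jg_j^{\otimes q}\Big\|_F^2\le C\sum_{j,k\in J}x_jx_k(c_{jk}^2+c_{jk}^4).$$
Apply this to each coordinate of $h_i=\sum_{j\in J}\nu_j\langle a_j,b_i\rangle a_j$, for $i\in S$. We obtain
$$\mathbb E_\sigma\|h_i\|^2\le C\,b_i^T\,T\,b_i,\qquad T:=\sum_{j,k\in J}(c_{jk}^2+c_{jk}^4)\langle a_j,a_k\rangle\,a_ja_k^T.$$

The matrix $T$ is deterministic. The Schur product theorem gives $0\preceq T\preceq2I$, and Lemma 6.3(b) gives $\operatorname{tr}T\le C(\varepsilon+\rho)K$. Separate the indices with $\lambda_i<\rho/2$, and use (9) and (13):
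$$\mathbb E\sum_{i\in S}b_i^TTb_i\le C\varepsilon N+\frac4\rho\sum_i\mathbb E\,a_i^T\Pi_iT\Pi_ia_i .$$
The last sum equals $(1-\rho)^{-1}\mathbb E\sum_{i\notin S}a_i^T\Pi T\Pi a_i\le2\operatorname{tr}T$. Therefore
$$\mathbb E\sum_{i\in S}\|h_i\|^2\le C(\varepsilon+\rho)N.\tag{18}$$

The $l$th column of $\sum_{j\in J}\nu_ja_jy_j^T$ is $L^{-1/2}\sum_i\sigma_{il}h_i$. Write $h_i=h_i^{l}+\sigma_{il}\,\partial_{il}h_i$, where neither $h_i^l$ nor $\partial_{il}h_i$ involves $\sigma_{il}$. Then
$$\sum_i\sigma_{il}h_i=\sum_i\sigma_{il}h_i^l+\sum_{j\in J}a_j\sum_if_{ji}\,\partial_{il}\nu_j.$$

In the first sum, each monomial arises from at most five indices $i$. Its mean square is thus at most $5\sum_i\mathbb E_\sigma\|h_i\|^2$.

By (8), the mean square of the second sum is at most $\sum_j\|f_j\|^2\sum_i\mathbb E_\sigma(\partial_{il}\nu_j)^2$. Since $\nu_j$ has degree at most four, $\sum_{i,l}\mathbb E_\sigma(\partial_{il}\nu_j)^2\le4\mathbb E_\sigma\nu_j^2\le C$.

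Summing over $l$, dividing by $L$ and using (18) proves (17).

Lemma 6.2 and (13) now give
$$L^{-1/2}\le C\varepsilon+C\sqrt{\varepsilon(\varepsilon+\rho+1/L)}.$$
This is false for $\varepsilon=c\min\{L^{-1/2},(\rho L)^{-1}\}=c\Delta/K$ when $c$ is small enough. For this $\varepsilon$, the condition $\eta\le\varepsilon\le\theta^8$ holds once $K\ge CL^4$. Hence $M^*>M_\infty+c\Delta$. $\square$

### 6.5. The Lower Bound in Theorem 4.2

Fix $q\in(0,1)$. Suppose that, along a sequence with $L\to\infty$, there are successful matrices with $M\le M_\infty+\varepsilon K$, where
$$\varepsilon K=q\,\frac{(N-K)^2}{2NL}.$$
Then $\varepsilon$ has order $1/L$ and $\eta=o(1/L)$. Take $\theta=\varepsilon^{1/8}$, $t=L^{-1/4}$ and choice (II), so that (7) holds for large $L$. We claim that
$$\mathcal E\le2\rho(N-K)+o(N).\tag{19}$$

By (16) and Lemma 6.4, replacing $\omega_jy_j$ by $\zeta_jU^Tg_j$ changes $\sqrt{\mathcal E}$ by $o(\sqrt N)$. The degree-one part of $\zeta_jU^Tg_j$ has mean square at most $4/L$, so by (8) it can be dropped as well. What remains is
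$$\mathbb E\sum_{j,k\in J\setminus S}(a_j^T\Pi a_k)\,C_{jk},$$
where $C_{jk}$ is the expected inner product, given $S$, of the degree-three parts.

Let $e_1,e_2,e_3$ be the elementary symmetric polynomials in the numbers $x_i=g_{ji}g_{ki}$. Counting monomials gives
$$C_{jk}=\frac4L\big[(L-1)e_1e_2+9e_3\big].$$
In particular $C_{jj}\le2+4/L$. Since $\mathbb E\operatorname{tr}\Pi\le\rho(N-K)+o(N)$, the diagonal terms contribute at most $2\rho(N-K)+o(N)$.

For the other terms, $\sum_i|x_i|\le1$ and Newton's identities give
$$|C_{jk}|\le C\Big(\langle g_j,g_k\rangle^2+\sum_ig_{ji}^2g_{ki}^2\Big).$$
Thus $|C_{jk}|\le C$ and $\sum_k|C_{jk}|\le C\|B'\|^2\le C/(\theta\rho)$. For distinct $j,k\notin S$ we have $a_j^T\Pi a_k=\pi_{jk}$. By Hölder's inequality and Lemma 6.3(c), the off-diagonal terms contribute at most
$$C(\rho^2\sqrt\varepsilon K)^{1/4}\Big(\frac N{\theta\rho}\Big)^{3/4}=C\theta^{1/4}N=o(N).$$
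This proves (19).

Here $\Lambda\beta=O(NL^{-3/4})=o(N/\sqrt L)$. So Lemma 6.2, (15) and (19) imply
$$\rho\beta\ge(1-o(1))\frac{N-K}{2L}.$$
On the other hand, (11) gives $\rho\beta\le(q+o(1))(N-K)/(2L)$, a contradiction. Since $q<1$ was arbitrary,
$$M^*\ge M_\infty+\frac{(N-K)^2}{2NL}-o(N/L).$$
Together with (5) and (6), this proves Theorem 4.2. $\square$

## 7. CONCLUSION

For noiseless random-sign signals with $CL^7\le K\le N/2$, the best sensing matrix for (ML1) needs on the order of $\min\{K/\sqrt L,N/L\}$ rows beyond $2K-K^2/N$. At linear sparsity and large $L$, the curve of [1] is optimal through its $1/L$ term. For $N$ much larger than $K\sqrt L$, correlated columns remove its growth in $N$. We have not determined the constant in front of $K/\sqrt L$, and we have not optimized the exponent 7.
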